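# WHICH INCREMENTS TO KEEP: A LOGARITHMIC BUFFER THRESHOLD FOR NONNEGATIVE HISTORY FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback buffer has a size and a retention rule. DASH-LISTA retains the most recent solver increments. We determine what a buffer achieves when it may retain any $M$ of them. The setting is the dimension-free worst case over smooth convex functions, with predetermined nonnegative taps and no gain cap. Up to constant factors, the optimal error after $N$ iterates is $N^{-2+\Theta(1/\log(2+M/\log N))}$. The optimal exponent equals that of memoryless gradient descent, $\log_2(1+\sqrt2)$, exactly when $M=o(\log N)$. It equals Nesterov's exponent 2 exactly when $M/\log N\to\infty$. The rate $O(N^{-2})$ itself is attainable exactly when $M\ge N^{\Omega(1)}$. The upper bounds come from an exact rule for composing solvers, and the lower bounds from the potential theory of convergence certificates. Lower bounds for signed taps remain open.

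## 1 Introduction

DASH-LISTA corrects a proximal iteration with a filter over its current increment and the three preceding ones (Anonymous, 2026). Its Appendix A.8 gives an affine example in which history improves a contraction factor from 0.7 to 0.676. How large can the benefit of such a buffer be?

The buffer holds raw increments, which distinguishes it from momentum. One register holding a running combination already gives the optimal $O(N^{-2})$ rate. With raw increments, the direct implementation of momentum stores all of them. With no buffer, the best rate is $N^{-p}$, where
$$p=\log_2(1+\sqrt2)\approx1.2716$$
is the silver exponent. For predetermined nonnegative taps, we show that the transition between these exponents occurs at a buffer of size $\log N$.

Contributions. **An exact composition rule.** Any solver satisfying a proximal-type inequality can be composed $k$ times for a gain of order $k^2$, using $k-2$ further slots. **Lower bounds for every retention rule.** For nonnegative taps, each slot improves the silver rate by at most a constant factor, up to $N^\varepsilon$. A second bound gives the loss relative to Nesterov's rate. **A separation between retention rules.** Nonnegative taps on the most recent increments gain at most polynomially in the buffer size, up to $N^\varepsilon$. Hierarchical retention gains exponentially, for buffers up to logarithmic size.

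## 2 Related work

**Stepsizes without memory.** Silver stepsizes attain $O(N^{-p})$ (Altschuler & Parrilo, 2025). Grimmer et al. (2025) and Zhang & Jiang (2024) obtain such schedules by joining two shorter ones. Our inequality (2) is the proximal form of their composability condition. Lower bounds were developed by Ma & Chen (2026), Jung et al. (2026) and Ye & Liu (2026), among others. Jeong & Hong (2026) prove the sharp bound $\Omega(N^{-p})$, even for signed steps. These results concern $M=0$, where they are sharper than ours. Appendix C adapts the checkpoints of Ma and Chen, the selection argument of Jung et al., and the trajectory bending of Ye and Liu.

**Acceleration with memory.** The order $N^{-2}$ is optimal among first-order methods (Nesterov, 1983; Nemirovsky & Yudin, 1983). Our composition uses the coefficients of lemniscate acceleration (Kim et al., 2026). The new step replaces each of its iterations by an entire solver, of which only the last gradient is retained. The inner solver runs on a linearly tilted objective, a device also found in gradient sliding (Lan, 2016).

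**Other memory models.** Vernimmen et al. (2026) count registers holding linear combinations. Kuruzov et al. (2026) study windows and running sums in exact subspace methods. Neither model is a buffer of freely retained raw gradients. Our certificates come from performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). Equilibrium potentials are a standard tool for Markov chains.

## 3 Buffered feedback

### 3.1 An update with retained increments

Let $\phi$ be closed, proper and convex on $\mathbb R^d$, and let $f$ be its Moreau envelope. These envelopes are exactly the convex functions with 1-Lipschitz gradient. A *schedule* consists of numbers $h_{ts}\ge0$, fixed before $f$ is chosen, and generates
$$y_t=\operatorname{prox}_\phi(x_t),\qquad g_t=x_t-y_t=\nabla f(x_t),\qquad x_{t+1}=x_t-\sum_{s\le t}h_{ts}g_s. \tag{1}$$
This is the direct branch of DASH-LISTA with a fixed proximal map, increments $-g_t$ and arbitrary lags.

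Gradient $s$ is *stored at layer $t$* if $s<t$ and $h_{t's}>0$ for some $t'\ge t$. A schedule has *buffer $M$* if at most $M$ gradients are stored at each layer. Gradient descent has buffer 0, and four consecutive taps have buffer 3. Define
$$\mathcal R(N,M)=\inf_{\text{buffer }M}\ \sup_{d,f,x^\star,x_1}\frac{f(x_N)-f(x^\star)}{\|x_1-x^\star\|^2},$$
where $x^\star\neq x_1$ minimizes $f$.

### 3.2 The optimal error

**Theorem 1 (Error and buffer size).** *There are absolute constants $c,C>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, with the following property. Let $N\ge2$, $M\ge0$ and $\ell=\log(2+M/\log N)$. For the nonnegative schedules* (1)*:*

*(a)* $\ cN^{-2+c/\ell}\le\mathcal R(N,M)\le CN^{-2+C/\ell}$.

*(b)* $\ \mathcal R(N,M)\ge C_\varepsilon^{-M-1}N^{-p-\varepsilon}$. *If $M\le10\log_2N$, then also* $\mathcal R(N,M)\le C\,2^{-M/62}N^{-p}$.

Since $\mathcal R$ is nonincreasing in $M$, three thresholds follow directly.

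**Corollary 2 (Thresholds).** *For nonnegative schedules with $M=M(N)$ and $N\to\infty$:*

- $\mathcal R=N^{-p+o(1)}$ *if and only if* $M=o(\log N)$.
- $\mathcal R=N^{-2+o(1)}$ *if and only if* $M/\log N\to\infty$.
- $\mathcal R=O(N^{-2})$ *if and only if* $M\ge N^{\Omega(1)}$.

The upper bounds also apply to ISTA on a Lasso objective $F$, with output $y_N$. For a step $\eta<\|A\|^{-2}$, the ISTA map is the proximal map of $\eta F$ in the inner product given by $I-\eta A^\top A$.

## 4 How retained increments change the rate

### 4.1 Composing complete solvers

A schedule has *weight $W$* if, for every $\phi$ and every start $x_1=z$, its last pair $(y,g)$ satisfies
$$W\big(\phi(y)-\phi(x)\big)+\tfrac12\|y-x\|^2+\tfrac{W^2}2\|g\|^2\le\tfrac12\|z-x\|^2\quad\text{for all }x. \tag{2}$$
A single iterate has weight 1. Since $f(y+g)=\phi(y)+\frac12\|g\|^2$, weight $W\ge1$ gives worst-case error at most $1/(2W)$.

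**Proposition 3 (Composition).** *For each $k\ge2$ there is $\Omega_k\ge k^2/10$, with $\Omega_2=1+\sqrt2$, such that the following holds. A schedule with $n$ iterates, buffer $M$ and weight $W$ yields one with $kn$ iterates, buffer $M+k-2$ and weight $\Omega_kW$.*

Part of the retained feedback is released between copies of the solver, and the rest during the next copy. The division is chosen to cancel the discrepancy between a copy's last gradient and its average gradient.

### 4.2 Feedback confined to neighboring blocks

A *system* on $[1,N]$ is a pair of matrices $(L,Z)$ with three properties:

- $Z$ is nonnegative and lower triangular.
- $L$ has nonpositive off-diagonal entries, positive row sums and nonnegative column sums $\nu=L^\top\mathbf 1$.
- With $B(v,u)=v^\top LZu$, the form $Q(u)=B(u,u)$ is nonnegative.

A schedule with small error yields a system with large $Q(\mathbf 1)/\nu([1,N])$, where $Z$ records its cumulative taps (Lemma 6).

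Write $\dot u=L^\top u$ for the *charge* of $u$. A *potential on* $I=(l,r]$ is a vector $u\in[0,1]^N$ that vanishes on $[1,l]$, has nonnegative charge on $I$, and has zero charge after $r$. Its *strength* is $|u|=\dot u(I)$. Let $S(I)$ be the least constant such that $Q(u)\le S(I)|u|$ for all potentials on $I$.

An interval $I$ is *$k$-local at scale $\Sigma$* if it splits into at most $k$ consecutive blocks, each with $S\le\Sigma$, and $Z=Z^0+E$ on $I\times I$, where both matrices are lower triangular and:

- $E\ge0$ has row sums at most $\Sigma$.
- $0\le Z^0_{ts}\le\alpha_s$ for some *masses* $\alpha_s$, with $Z^0_{ts}=\alpha_s$ whenever $s<t$ and a whole block lies strictly between them.

**Theorem 4 (Local feedback).** *If $I$ is $k$-local at scale $\Sigma$, then $S(I)\le C_\varepsilon k^{p+\varepsilon}\Sigma$ for every $\varepsilon>0$.*

The blocks may be arbitrarily long, which allows recursion on the buffer size. As a special case, blocks of $J$ layers have $S\le J^2$ by Lemma 8. Nonnegative taps on the last $J\le N$ increments therefore have error at least $c_\varepsilon J^{p-2}N^{-p-\varepsilon}$. Theorem 1(b) replaces this polynomial gain by an exponential one.

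### 4.3 The cost of long-lived increments

Let $\mathcal S(N,M)$ be the supremum of $Q(\mathbf 1)/\nu([1,n])$ over systems on $n\le N$ points such that:

- $Z_{tt}\le1$, and $Z_{ts}$ is nondecreasing in $t>s$.
- At each $t$, at most $M$ columns $s<t$ are *stored*, meaning $Z_{ts}<Z_{ns}$.

Set $\mathcal S=0$ for $M<0$. The triangle inequality permits a factor $k^2$ when the depth is multiplied by $k$. A small buffer cannot realize all of it.

**Proposition 5 (Loss per scale).** *There are an absolute $c_0\in(0,\frac12)$ and an absolute integer $C_0\ge2$ such that, for all integers $m,\mu\ge1$ and $k=C_0\mu$,*
$$\mathcal S(km,M)\le(1-c_0)k^2\max\{8,\ \mathcal S(m,M),\ 4\mathcal S(m,M-\mu)\}.$$

## 5 Discussion and conclusion

For nonnegative predetermined feedback, a logarithmic buffer is necessary and sufficient to improve the silver exponent. The retention rule is essential: the same buffer filled with recent increments leaves the exponent unchanged.

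The lower bounds do not cover signed taps, adaptive taps or a learned refinement branch. Their hard functions are general convex functions rather than Lasso instances. The constructions use taps that grow with depth, so they do not obey DASH-LISTA's fixed gain cap. The constants in the exponent of Theorem 1(a) do not match, and part (b) retains a factor $N^\varepsilon$.

# Supplement: proofs by claim

| Claim | Proof |
|---|---|
| Proposition 3; upper bounds in Theorem 1 | Appendix A |
| Certificates and potentials | Appendix B |
| Theorem 4 | Appendix C |
| Proposition 5; lower bounds in Theorem 1 | Appendix D |

## A Composition and upper bounds

### A.1 The coefficients

We seek $\Omega=R_0>R_1>\dots>R_k=0$ whose differences $a_t=R_{t-1}-R_t$ satisfy
$$a_t^2=R_{t-1}(1-R_t^2/\Omega^2). \tag{3}$$
For $t<k$ put $F_t=(\Omega^2-R_t^2)/(2R_t)$. For $1\le t<k$ put
$$b_t=F_t-F_{t-1}-a_t=\frac{a_t}2\Big(\frac{\Omega^2}{R_tR_{t-1}}-1\Big).$$
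Substitution of (3) gives
$$F_t=\tfrac12a_t^2+a_tb_t,\qquad b_tR_t=(a_t-1)F_t\qquad(1\le t<k). \tag{4}$$
Equation (3) also gives $a_k=1$. Set $b_k=0$ and $F_k=F_{k-1}+1=(\Omega^2+1)/2$.

For existence, solve (3) backward from $R_k=0$, taking the larger root at each step. The set of $\Omega>1$ for which all $R_t<\Omega$ is open. It contains $(k^2,\infty)$, because $\sqrt{R_{t-1}}-\sqrt{R_t}\le1$. On this set $b_t>0$ for $t<k$, so (4) gives $a_t\ge1$ and hence $\Omega>k$. At its infimum $\Omega_k$, continuity gives $a_t\ge1$ and $R_0=\Omega_k$.

By (3), $a_t^2\ge R(1-R/\Omega)$ for every $R\in[R_t,R_{t-1}]$. Therefore
$$k\le\int_0^\Omega\frac{dR}{\sqrt{R(1-R/\Omega)}}=\pi\sqrt\Omega,$$
and $\Omega_k\ge k^2/10$. For $k=2$, (3) reduces to $\Omega^2-2\Omega-1=0$.

Put $\pi_t=R_t/F_t$ for $1\le t\le k$. This sequence decreases to 0. From (4),
$$\pi_tb_t=a_t-1,\qquad F_{t-1}(\pi_{t-1}-\pi_t)-1-\pi_t=(a_t-1)(2+\pi_t), \tag{5}$$
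where the second identity requires $t\ge2$.

### A.2 Proof of Proposition 3

**Construction.** Translate so that the start is $y_0=0$, and put $\varphi=W\phi$. Let $y_t$ be the last proximal point of copy $t$, and let $g_t\in\partial\varphi(y_t)$ be $W$ times its last raw gradient. Write $U_t=\sum_{s\le t}a_sg_s$ and $V_t=\sum_{s\le t}b_sg_s$. Set $v_1=w_1=0$ and, for $t\ge2$,
$$v_t=(\pi_{t-1}-\pi_t)V_{t-1},\qquad w_t=\frac{F_{t-1}v_t-(1+\pi_t)V_{t-1}}{2F_{t-1}+1}. \tag{6}$$
Copy $t$ runs the given schedule on $\phi+\langle w_t/W,\cdot\rangle$, starting from $z_t=y_{t-1}-(v_t-w_t)$.

By (5), both $w_t$ and $v_t-w_t$ are nonnegative multiples of $V_{t-1}$, and $w_k=0$. A query of the tilted function at $x$ is a query of $\phi$ at $x-w_t/W$, and its gradient is the raw gradient plus $w_t/W$. The composite is therefore a nonnegative schedule for $\phi$. Beyond the inner buffer, copy $t<k$ stores only $g_1,\dots,g_{t-1}$, and copy $k$ stores nothing. Buffer $M+k-2$ suffices.

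**Inequalities.** Define $d_t$ by $y_t=y_{t-1}-v_t-g_t-d_t$. Inequality (2) for copy $t$ rearranges to
$$\varphi(y_t)-\varphi(x')\le\langle g_t+d_t,y_t-x'\rangle+e_t,\qquad e_t=\langle d_t,g_t+w_t\rangle+\tfrac12\|d_t\|^2.$$
Apply this at $x'=y_{t-1},y_t,x$ with weights $F_{t-1},F_{t-1},1$, noting that $F_0=0$. Apply the subgradient inequality for $g_t$ at $x$ and $y_k$ with weights $a_t-1$ and $b_t$. The left sides telescope to $\Omega(\varphi(y_k)-\varphi(x))$. It remains to show that the following expression vanishes:
$$\begin{aligned}
\mathcal I={}&\sum_t\langle g_t,F_ty_t-F_{t-1}y_{t-1}-a_tx-b_ty_k\rangle\\
&+\sum_t\big[\langle d_t,F_{t-1}(y_t-y_{t-1})+y_t-x\rangle+(2F_{t-1}+1)e_t\big]\\
&+\tfrac12\|y_k-x\|^2-\tfrac12\|x\|^2+\tfrac{\Omega^2}2\|g_k\|^2.
\end{aligned}$$
By (5), $y_t=y_t^0-D_t$, where $y_t^0=-U_t+\pi_tV_t$ and $D_t=\sum_{s\le t}d_s$. We collect terms by their degree in $d$.

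*Degree zero.* We have $y_k^0=-U_k$ and
$$F_ty_t^0-F_{t-1}y_{t-1}^0=-(a_t+b_t)U_{t-1}-a_tV_{t-1}-F_tg_t.$$
Pair this with $g_t$ and sum. By (4) and the value of $F_k$, the result is
$$-\tfrac12\|U_k\|^2-\langle U_k,V_k\rangle-\tfrac{\Omega^2}2\|g_k\|^2.$$
The remaining terms of degree zero sum to its negative.

*Degree one.* The first and third lines of $\mathcal I$ give $d_t$ the coefficient $-F_{t-1}g_t+U_{t-1}+V_{t-1}+x$. The second line gives
$$-F_{t-1}(g_t+v_t)+y_t^0-x+(2F_{t-1}+1)(g_t+w_t).$$
Since $y_t^0=-U_{t-1}+\pi_tV_{t-1}-g_t$, the total is
$$(1+\pi_t)V_{t-1}-F_{t-1}v_t+(2F_{t-1}+1)w_t,$$
which is zero by (6).

*Degree two.* These terms are $\frac12\|D_k\|^2-\sum_t\langle d_t,D_t\rangle+\frac12\sum_t\|d_t\|^2=0$. ∎

### A.3 Upper bounds in Theorem 1

Start from a single iterate and compose repeatedly. Zero updates pad any schedule to length $N$.

For (a), let $k=\lfloor e^\ell\rfloor$. If $k<8$ or $N<8$, the bound $\mathcal R\le\frac12$ suffices. Otherwise use $d=\lfloor\log_kN\rfloor$ compositions of arity $k$, followed by one of arity $\lfloor N/k^d\rfloor$ if that number exceeds 1. The buffer is at most $(k-2)(d+1)\le(k-2)\log N\le M$. The weight is at least $(N/2)^210^{-d-1}\ge N^{2-C/\ell}/40$.

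For (b), let $d=\lfloor\log_2N\rfloor$ and $j=\lfloor\min\{M/62,d/6\}\rfloor\ge M/62-2$. Use $j$ compositions of arity 64 and $d-6j$ of arity 2. The buffer is $62j\le M$. Since $\Omega_{64}>409>2(1+\sqrt2)^6$, the weight is at least $2^j(1+\sqrt2)^d$. ∎

## B Certificates and potentials

For a schedule, put $Z_{tt}=1$ and $Z_{ts}=\sum_{s\le t'<t}h_{t's}$ for $s<t$. Then $y_t=x_1-\sum_sZ_{ts}g_s$.

**Lemma 6 (Certificate).** $\mathcal R(N,M)\ge1/(4\mathcal S(N,M))$.

*Proof.* For $\|x_1-x^\star\|\le1$, the iterates are locally bounded and locally Lipschitz in the taps, uniformly over $f$. The worst-case error $e$ is thus continuous in the taps. We may assume all $h_{tt}>0$, which does not affect the buffer.

Maximize $\phi_N$ over numbers $\phi_t$ and the Gram matrix of $(x_1,g_1,\dots,g_N)$, subject to $\|x_1\|^2\le1$ and
$$\phi_t-\phi_s\le\langle g_t,y_t-y_s\rangle\qquad(s,t\in\{1,\dots,N,\star\}),$$
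where $\phi_\star=0$ and $y_\star=g_\star=0$. Feasible data are interpolated by $\phi=\max_t\{\phi_t+\langle g_t,\cdot-y_t\rangle\}$. Its envelope has minimum 0 at the origin and satisfies $f(x_N)\ge\phi_N$. The optimal value is therefore at most $e$.

A feasible positive definite Gram matrix exists. Take $f=\frac12x^\top Tx$ on $\mathbb R^{N+1}$, with $T$ tridiagonal with entries $(-\frac14,\frac12,-\frac14)$, and start at $e_1$. Each gradient then introduces a new coordinate.

A convex program with affine constraints, finite value and a feasible point in the relative interior of its domain has Lagrange multipliers (Rockafellar, 1970, Theorem 28.2). Call those of the displayed constraints $\lambda_{ts}\ge0$. Put $L_{ts}=-\lambda_{ts}$ for $s\ne t$, and $L_{tt}=\sum_{s\neq t}\lambda_{ts}$, including $s=\star$ in the sum.

The coefficient of each $\phi_t$ in the Lagrangian vanishes, so $\nu_t=\mathbf 1_{t=N}+\lambda_{\star t}$. The row sums are $\lambda_{t\star}\ge0$. The quadratic part gives, for scalar data,
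$$Q(g)\ge x_1\,g^\top L\mathbf 1-e\,x_1^2.$$
Hence $Q\ge0$. Writing $m=\nu([1,N])\ge1$, we also get $Q(\mathbf 1)\ge m^2/(4e)\ge m/(4e)$.

Finally, $\operatorname{diag}(\theta^t)Z$ has positive definite symmetric part for small $\theta>0$. Adding an arbitrarily small multiple of $\operatorname{diag}(\theta^t)$ to $L$ makes the row sums positive. ∎

**Lemma 7 (Descent).** *Fix a system and a finite convex function $\phi$. There are $g_t\in\partial\phi(y_t)$ with $y_t=-\sum_sZ_{ts}g_s$, and*
$$\sum_t\nu_t\big(\phi(y_t)-\phi(0)\big)\le0.$$

*Proof.* Define the sequence by proximal steps with parameters $Z_{tt}\ge0$, taking any subgradient when $Z_{tt}=0$. The sum equals
$$\sum_t(L\mathbf 1)_t\big(\phi(y_t)-\phi(0)\big)+\sum_{s\ne t}|L_{ts}|\big(\phi(y_t)-\phi(y_s)\big).$$
Convexity bounds this by $\sum_t\langle g_t,(Ly)_t\rangle$, which is minus the sum of $Q$ over the coordinates of $g$. ∎

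Three facts are used throughout. Principal submatrices of $L$ have nonnegative inverses. A potential on $(l,r]$ has nonpositive charge on $[1,l]$, of total size at most $|u|$, because $\mathbf 1^\top\dot u=u^\top L\mathbf 1\ge0$. Finally, $\sqrt Q$ is a seminorm, and
$$B(u,v)+B(v,u)\le2\sqrt{Q(u)Q(v)}. \tag{7}$$

**Lemma 8 (Potentials).**

*(i) Row bound.* $S(I)\le\max_{t\in I}\sum_{s\in I}Z_{ts}$.

*(ii) Splitting. If $I$ is split into consecutive intervals $I_1,\dots,I_m$, every potential $u$ on $I$ is a sum of potentials $u_i$ on $I_i$ with $|u_i|\le\dot u(I_i\cup\dots\cup I_m)$. Consecutive pieces sum to the piece for their union. In particular, $\sqrt{S(I)}\le\sum_i\sqrt{S(I_i)}$.*

*(iii) Equilibrium. For $P\subset(l,r]$ there is a potential $u$ on $(l,r]$ that equals 1 on $P$ and has positive charge only on $P$. It satisfies $|u|\ge\nu(P)$. If $l=0$, then $|u|\le\nu([1,N])$.*

*(iv) Restriction. For a nonzero potential $u$ on $I$, the ratio $Q(u)/|u|$ is a limit of ratios $Q'(\mathbf 1)/\nu'(I)$ of systems on $I$. These have $Z'=Z_{II}D$, with $D$ diagonal with entries in $(0,1]$, and $S'(I')\le S(I')$ for all $I'\subset I$.*

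*Proof.* (i) We have $Q(u)=\dot u^\top Zu$, and $Zu$ vanishes before $I$.

(ii) Let $u^{j}$ vanish on $[1,j]$ and have the same charge as $u$ on $(j,N]$. For $l\le j\le r$ this vector is nonnegative, with $u^l=u$ and $u^r=0$. For $I_i=(j,j']$, put $u_i=u^j-u^{j'}$. Its charge is zero after $j'$ and equals $\dot u-\dot u^{j'}\ge0$ on $I_i$, with the stated total. Thus $u_i\ge0$, and the pieces sum to $u$.

(iii) Set $u=0$ on $[1,l]$ and $u=1$ on $P$, and require zero charge on the remaining set $T$. Both $L_{TT}^\top u_T$ and $L_{TT}^\top(\mathbf 1-u)_T$ are nonnegative, so $0\le u\le1$. For $t\in P$, we have $\dot u_t\ge\nu_t$. If $l=0$, then $|u|=u^\top L\mathbf 1\le\nu([1,N])$.

(iv) Let $T=(r,N]$ and $L_I=L_{II}-L_{IT}L_{TT}^{-1}L_{TI}$. The matrices $-L_{TT}^{-1}L_{TI}$ and $-L_{TT}^{-\top}L_{IT}^\top$ are nonnegative with row sums at most 1. Hence $L_I$ has the same sign and sum properties as $L$.

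Extend $g\in\mathbb R^I$ to $\hat g$ by zero before $I$ and by $-L_{TT}^{-\top}L_{IT}^\top g$ on $T$. Its charge is $L_I^\top g$ on $I$ and zero on $T$. Thus $Q(\hat g)=g^\top L_IZ_{II}g$, and $u$ is the extension of $u_I$.

For $\eta>0$ put $D=\operatorname{diag}((u_I+\eta)/(1+\eta))$. Then $(DL_I,Z_{II}D)$ is a system, and its ratio tends to $Q(u)/|u|$ as $\eta\to0$. If $u'$ is one of its potentials, the extension of $Du'$ is an original potential with the same strength and the same value of $Q$. ∎

## C Local feedback: proof of Theorem 4

### C.1 Selecting long steps

The following argument is that of Jung et al. (2026), with the near-unit constant used by Ye & Liu (2026).

**Lemma 9 (Selection).** *For each $p'>p$ there is $c\in(0,1)$ with the following property. Consider a list $\sigma_1,b_1,\sigma_2,\dots,b_{n-1},\sigma_n$ with $\sigma_i>0$ and $b_i\ge0$. Deleting the $b_t$ with $t\in T$ leaves $|T|+1$ stretches. Let $\Pi(T)$ be the product of their sums divided by $\prod_{t\in T}cb_t$. Then*
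$$\min_T\Pi(T)\le\Big(\sum_i\sigma_i^{1/p'}\Big)^{p'}.$$

*Proof.* We first choose $c$ so that, for $x,y>0$,
$$1-x-y=xy/c\quad\Longrightarrow\quad x^{1/p'}+y^{1/p'}\ge1. \tag{8}$$
Consider $c=1$ and $a=1/p$. Then $y=(1-x)/(1+x)$, and $\psi=x^a+y^a$ equals 1 at $x=0,\sqrt2-1,1$. Its critical points solve
$$(1-a)\log\frac{1-x}x+(1+a)\log(1+x)=\log2.$$
The derivative of the left side has at most two zeros, so there are at most three critical points. One is $\sqrt2-1$, and Rolle's theorem places one on each side of it. Hence $\psi-1$ has no further zero. It is positive near both endpoints, so $\psi\ge1$.

Passing to $p'>p$ makes the inequality strict. By compactness, it persists for $c$ near 1 when $x,y$ are bounded away from zero. If $x$ is small and $c\ge\frac12$, then $y\ge1-3x$ and $x^{1/p'}\ge3x$. The case of small $y$ is symmetric. This proves (8).

Now induct on $n$, the case $n=1$ being trivial. The function $V(b)=\min_T\Pi(T)$ is continuous. It tends to zero as $\max_tb_t\to\infty$, as the choice $T=\{t:b_t\ge1\}$ shows. Take a maximizer $b$. If some $b_t=0$, merge its neighbors and use induction.

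Otherwise, inserting $t$ into $T$ multiplies $\Pi$ by $xy/(cb_t(x+b_t+y))$, where $x,y$ are the adjacent stretch sums. This factor increases strictly in $x$ and $y$. Therefore
$$\Pi(T\cup T')\Pi(T\cap T')\le\Pi(T)\Pi(T'),$$
strictly when $T,T'$ are nonempty and disjoint. The minimizing sets are thus closed under intersection, and no two nonempty ones are disjoint.

The empty set is minimizing, since otherwise decreasing a common $b_t$ would raise $V$. Some nonempty set is minimizing, since otherwise increasing $b_1$ would raise $V$.

Suppose the least nonempty minimizing set contains $t\ne t'$, with $b_t\ge b_{t'}$. Replace these values by $b_te^\eta$ and $b_{t'}e^{-\eta-\eta^3}$. For small $\eta>0$, their sum rises and their product falls, again raising $V$. The set is therefore a singleton $\{t\}$.

It follows that $V=x+b_t+y=xy/(cb_t)$, where the sums $x,y$ are also the minima for the two sides. Apply (8) to $x/V,y/V$ and use induction. ∎

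### C.2 The induction and a counting bound

Scale $Z$ so that $\Sigma=1$. Let $H(q)$ assert that $S(I)\le C_qk^q$ for every $k$-local interval. Lemma 8(ii) gives $H(2)$. We prove
$$H(q)\ \Longrightarrow\ H\big(q-(q-p)/300\big)\qquad(p<q\le2). \tag{9}$$
Iterating (9) proves the theorem. Below, constants depend only on $q$, and $k$ is large. Bounded $k$ is covered by $H(2)$.

By Lemma 8(iv) and scaling of $L$, it suffices to bound $Q(\mathbf 1)$ when the whole system is $k$-local and $\nu([1,N])=1$. Put $\tau=Z\mathbf 1$, so that $Q(\mathbf 1)=\nu^\top\tau\le Ck^q$. Define
$$K=k^{1/100},\qquad\Lambda=k^qK^{-q},\qquad\varrho=k^qK^{-7},\qquad\lambda=k^qK^{-13}.$$
Let $j_*$ be the largest index such that the blocks numbered at least $j_*$ have $\nu$-mass at least $1/K$. Call their union $\mathcal O$. Let $\mathcal P$ be the union of the blocks numbered at most $j_*-2$. Then $Z_{ts}\ge\alpha_s$ for $s\in\mathcal P$ and $t\in\mathcal O$, so
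$$\alpha(\mathcal P)\le KQ(\mathbf 1)\le CKk^q. \tag{10}$$

**Lemma 10 (Counting).** *Suppose $\mathcal P$ begins with consecutive unions of blocks $P_1,\dots,P_n$, each of mass at least $x\ge2$. Then $n\le C(kx^{-1/q}+\log K)$.*

*Proof.* We may take $n=2m+1$ with $m\ge1$ and extend $P_n$ to $N$. For odd $i$, let $u_i$ be the equilibrium potential of $P_i$ that vanishes before $P_{i-2}$, with $l=0$ for $i=1$. Then $|u_1|\le1$ and $|u_n|\ge1/K$.

Fix an odd $i<n$ and put $a=\sum_{s<\min P_i}\alpha_su_i(s)$. Before $P_i$ we have $Zu_i\le a+1$, while on $P_{i+2}$ we have $Zu_i\ge a+x$. Thus $B(u_{i+2},u_i)\ge x|u_{i+2}|/2$. Also $B(u_i,u_{i+2})\ge0$, because $Zu_{i+2}\ge0$ vanishes wherever $\dot u_i<0$.

Let $k_i$ count the blocks in those of $P_{i-2},\dots,P_{i+2}$ that exist. Inequality (7) and $H(q)$ give
$$|u_{i+2}|^{1/2}\le\frac{4C_qk_i^q}{x}\,|u_i|^{1/2}.$$
Since $\sum_ik_i\le3k$, multiplication and the arithmetic–geometric mean inequality give
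$$K^{-1/2}\le\big(4C_q(3k/m)^q/x\big)^m.$$
If the base is at least $\frac12$, then $m\le Ckx^{-1/q}$. Otherwise $m\le\log_2K$. ∎

### C.3 Groups of blocks act as single steps

Call a block in $\mathcal P$ *light* if its mass is below $\lambda$. By (10), at most $CK^{14}$ blocks are not light. Cut $\mathcal P$ after every light block, and call the resulting intervals *groups*. A point $t$ of a group $I$ is *late* if $\sum_{s\in I}Z_{ts}\ge3\lambda$, and *early* otherwise. A group consisting of one light block has no late points.

Let $I=(l,r]$ be a group with $n_I$ blocks, and let $u$ be the equilibrium potential on $I$ of its late set. The block preceding $I$, if any, is light. Hence $\tau\ge\alpha([1,l])+2\lambda$ on the late set, whereas $\tau\le\alpha([1,l])+1$ on $[1,l]$. This gives $B(u,\mathbf 1)\ge\lambda|u|$.

Also $B(\mathbf 1,u)=\nu^\top Zu\ge\alpha(\text{late set})/K$. By (7),
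$$\lambda|u|+\frac{\alpha(\text{late set})}K\le2\sqrt{Q(\mathbf 1)n_I^2|u|}\le\lambda|u|+\frac{Q(\mathbf 1)n_I^2}\lambda.$$
The groups with late points contain at most $CK^{14}$ blocks in total. The total late mass is therefore at most $CK^{42}\le\lambda$.

Let $\beta_i$ be the early mass of group $i$, and let $\theta_i=\sum_{i'<i}\beta_{i'}$ be its *clock*. For an early point $t$ of group $i$ and any $g\in\mathbb R^N$,
$$\Big|(Zg)_t-\sum_{\substack{s\text{ early}\\ \text{in groups}<i}}\alpha_sg_s\Big|\le6\lambda\|g\|_\infty. \tag{11}$$
Indeed, the group itself contributes at most $3\lambda$, the preceding block $\lambda$, earlier late points $\lambda$, and $E$ at most 1.

Collect consecutive groups greedily into runs, closing a run when its $\beta$-sum reaches $x$. Lemma 10 bounds the number of closed runs. Two choices of $x$ give the following facts.

**(F1)** For fixed $D\ge1$, at most $CK$ groups have $\beta_i\ge D\Lambda$, and the other groups have total $\beta$-sum at most $CDK\Lambda$. This is the choice $x=\Lambda$.

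**(F2)** Every real interval of length $\Lambda$ contains a point at distance at least $\varrho$ from all clocks. For $x=\varrho$, the clocks in each run lie in an interval of length $\varrho$. Their $\varrho$-neighborhoods have total length at most $CK^{7/q}\varrho$. This is below $\Lambda$, because $7(1-1/q)>q$ on $[p,2]$.

### C.4 A chain of bent trajectories

Put $p'=(p+q)/2$ and take $c$ from Lemma 9.

**Lemma 11 (Chain).** *There is a constant $D$ with the following property. Let $i_1<\dots<i_m$ be groups with $b_j:=\beta_{i_j}\ge D\Lambda$. Put $i_0=0$ and $s_j=\sum_{i_{j-1}<i<i_j}\beta_i$. Then*
$$\prod_{j<m}\frac{c\,b_j}{s_{j+1}+D\Lambda}\le K^5. \tag{12}$$

*Proof.* A violation will produce a convex function contradicting Lemma 7.

**Directions.** Choose $n$ so large that, with $\delta=\pi/(2n+2)$, we have $\sigma:=(1-\delta^2)^n\cos\delta>c$. Put
$$v_r=(1-\delta^2)^r(\cos r\delta,\sin r\delta),\qquad0\le r\le n.$$
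Then $v_0=(1,0)$, the other $v_r$ have positive entries, and the second entry of $v_n$ is $\sigma$. Since $\cos\delta>1-\delta^2$, there is $\kappa\in(0,1)$ with
$$\langle v_r-v_{r-1},v_{r'}\rangle\le-\kappa\qquad(1\le r\le n,\ 0\le r'\le r). \tag{13}$$

**One stage.** Stage $j$ consists of the groups $i_{j-1}<i\le i_j$. Put $d(i)=\theta_{i_j}-\theta_i$. By (F2), choose for $1\le r\le n$
$$d_r\in[(8/\kappa)^{n-r}\Lambda,\ 2(8/\kappa)^{n-r}\Lambda]$$
at distance at least $\varrho$ from every $d(i)$. Set $d_{n+1}=0$ and $r(d)=\#\{r:d_r>d\}$.

Let $w(d)$ be the plane curve with $w(0)=0$ whose derivative is $v_{r(d(i))}$ on $(d(i+1),d(i))$ and $v_{r(d)}$ for $d>s_j$. For $d>d_{r+1}$, its derivative is some $v_{r'}$ with $r'\le r$. In particular, $0\le w_1(d)\le d$ and $0\le w_2(d)\le d_1$. Define
$$\ell_0(z)=z_1+\Lambda,\qquad\ell_r(z)=\ell_{r-1}(z)+\langle v_r-v_{r-1},z-w(d_r)\rangle,$$
and let $\Psi_j=\max\{0,\ell_0,\dots,\ell_n\}$.

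The function $(\ell_r-\ell_{r-1})(w(d))$ vanishes at $d_r$. By (13), its slope is at most $-\kappa$ for $d>d_{r+1}$. For $d\le d_{r+1}$, its value is at least
$$\kappa(d_r-d_{r+1})-2d_{r+1}\ge\kappa d_r/4\ge\kappa\varrho.$$
Thus at $w(d(i))$, the function $\ell_{r(d(i))}$ exceeds every other term of the maximum by at least $\kappa\varrho$. Consequently,
$$\nabla\Psi_j=v_{r(d(i))}\quad\text{within distance }\kappa\varrho/3\text{ of }w(d(i)). \tag{14}$$
All intercepts $\ell_r(0)$ are $O(\Lambda)$, so $\ell_r=v_{r,1}\ell_0+v_{r,2}z_2+O(\Lambda)$. Hence there is $C_1\ge1$, depending only on $c$, such that
$$\begin{aligned}
\Psi_j(z)&=0&&\text{if }z_1\le-C_1\Lambda\text{ and }z_2\le2d_1,\\
\Psi_j(z)&=(z_1+\Lambda)_+&&\text{if }z_2\le-C_1\Lambda.
\end{aligned} \tag{15}$$
Set $D=(C_1+1)/(\sigma-c)$.

**Joining the stages.** Take a shortest chain violating (12). Put $\gamma_1=1$. For $1<j<m$, let $\gamma_j$ be the product of the first $j-1$ factors in (12), and put $\gamma_m=K^5$. Applying minimality to prefixes and suffixes gives
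$$1\le\gamma_j\le K^5,\qquad\gamma_{j+1}(s_{j+1}+D\Lambda)\le c\,\gamma_jb_j.$$
Work in $\mathbb R^{m+1}$. For group $i$ in stage $j$, with $r=r(d(i))$, define
$$G_i=\gamma_j(v_{r,1}e_j-v_{r,2}e_{j+1}),\qquad\bar y_i=-\sum_{i'<i}\beta_{i'}G_{i'}.$$
Let $(\xi_j,\zeta_j)$ be coordinates $j,j+1$ of $\bar y_{i_j}$. In stage $j$, these coordinates of $\bar y_i$ are
$$\big(\xi_j+\gamma_jw_1(d(i)),\ \zeta_j-\gamma_jw_2(d(i))\big),$$
and later coordinates vanish. Moreover, $0\le\zeta_j=\gamma_jw_2(s_j)\le\gamma_jd_1$, and
$$\xi_{j+1}-\zeta_j\ge\sigma\gamma_jb_j-\gamma_{j+1}s_{j+1}\ge(C_1+1)\Lambda(\gamma_j+\gamma_{j+1}). \tag{16}$$
Define the nonnegative convex function
$$\phi(x)=\sum_{j=1}^m\gamma_j^2\,\Psi_j\Big(\frac{x^{(j)}-\xi_j}{\gamma_j},\frac{\zeta_j-x^{(j+1)}}{\gamma_j}\Big)+\big(x^{(m+1)}-\zeta_m-\Lambda\big)_+.$$
Every coordinate of every subgradient has absolute value at most $K^5$, and the last coordinate is at most 1.

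**The run.** Take the sequence from Lemma 7. We claim that for each early $t$ in group $i$ of stage $j$, the gradient $g_t$ agrees with $G_i$ in all coordinates from $j$ onward.

Suppose this holds before $t$. By (11), those coordinates of $y_t$ and $\bar y_i$ differ by at most $6\lambda K^5<\kappa\varrho/6$. By (14), term $j$ has gradient $G_i$. By (15) and (16), all later terms vanish near $y_t$, and term $j-1$ is locally independent of $x^{(j)}$. The remaining terms involve only earlier coordinates. This proves the claim.

For $t\in\mathcal O$, the early points of stage $m$ contribute at least $\zeta_m+\sigma\gamma_mb_m$ to the last coordinate of $y_t$. All other points together contribute at least $-\tau_t$. Since $\sigma b_m\ge2\Lambda$, we obtain $\phi(y_t)\ge K^5\Lambda-\tau_t$. Therefore
$$\sum_t\nu_t\phi(y_t)\ge K^4\Lambda-Q(\mathbf 1)\ge(K^2-C)k^q.$$
Only the first term of $\phi$ is nonzero at $0=\bar y_1$. By (10), $\phi(0)\le s_1+C\Lambda\le CKk^q$. For large $k$, this contradicts Lemma 7. ∎

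### C.5 Completing the induction

Call a group *long* if $\beta_i\ge D\Lambda$, and measure masses in units of $\Lambda$. To each gap between consecutive long groups, assign the number $\sigma_i=D+(\text{its }\beta\text{-sum})\ge1$. By (F1), $\sum_i\sigma_i\le CK$.

Suppose $m+1$ long groups each have mass at least $b$. Between successive ones, insert the long groups selected by Lemma 9. The resulting chain has product at least $\prod_{j=1}^m(cb/X_j^{p'})$, where $X_j$ sums the $\sigma_i$ in the $j$th stretch. Since $\sum_jX_j\le CK$, Lemma 11 gives
$$(cb)^m\le K^5(CK/m)^{p'm}.$$
For $m\ge\log K$, this implies $b\le C(K/m)^{p'}$, which is summable in $m$.

Now remove the $\lceil\log K\rceil$ largest long groups, or all of them if there are fewer. The rest of $\mathcal P$, including late points, has mass at most $CK^{p'}\Lambda$ in the original units.

Split $\mathbf 1$ by Lemma 8(ii) into $O(\log K)$ pieces:

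- Each removed group has $S\le CK^{28}\le\Lambda$.
- Each remaining interval of $\mathcal P$ has $S\le CK^{p'}\Lambda$, by Lemma 8(i).
- Blocks $j_*-1$ and $j_*$ have $S\le1$.
- The piece after block $j_*$ has strength below $1/K$, so its value of $Q$ is at most $Ck^q/K$.

The triangle inequality gives
$$Q(\mathbf 1)\le Ck^qK^{-(q-p)/2}\log^2K\le Ck^{q-(q-p)/300}.$$
This proves (9) and Theorem 4. ∎

## D Lower bounds for arbitrary retention

A column *spans* an interval $I$ if it precedes $I$ and is stored at $\max I$. If $\mu$ columns span an interval with at most $m$ points, Lemma 8(iv) gives
$$S(I)\le\mathcal S(m,M-\mu). \tag{17}$$
A column that precedes an interval without spanning it has its final value at all later rows.

### D.1 The lower bound in Theorem 1(b)

Assume $q=p+\varepsilon\le2$, and let $C'$ be the constant of Theorem 4 for $\varepsilon/2$. Fix an integer $k\ge3$ with $k^{\varepsilon/2}\ge16C'$. We show by induction on $N$ that
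$$\mathcal S(N,M)\le k^{2M+2}N^q. \tag{18}$$
For $N<k$, Lemma 8 gives $\mathcal S\le N^2\le k^2$.

Otherwise split $[1,N]$ into $k$ cells of at most $2N/k$ points. Put $\Sigma_0=k^{2M+2}(2N/k)^q$. By (17) and induction, every cell has $S\le\Sigma_0$, and a spanned cell has $S\le\Sigma_0/k^2$.

The last cell is not spanned. Cut after every unspanned cell to form blocks. Each block contains exactly one unspanned cell, so it has $S\le4\Sigma_0$ by Lemma 8(ii). No column spans a block.

Take $E$ to be the diagonal of $Z$ and $\alpha_s=Z_{Ns}$. The system is then $k$-local at scale $4\Sigma_0$. Theorem 4 bounds its ratio by $4C'k^{p+\varepsilon/2}\Sigma_0\le k^{2M+2}N^q$. This proves (18), and Lemma 6 gives the lower bound. ∎

### D.2 Proof of Proposition 5

Let $\Sigma$ be the maximum in the statement. By Theorem 4, fix an integer $k_0$ such that every interval that is $k_0$-local at scale $\Sigma'$ has $S\le k_0^2\Sigma'/16$. Choose a multiple $C_0$ of $k_0$ and a number $0<c_0<1/(2k_0)$ with
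$$1600\,(2k_0/C_0+8c_0)\le1/(2k_0^2). \tag{19}$$
Suppose a system on $N\le km$ points has $\nu([1,N])=1$ and $Q(\mathbf 1)>(1-c_0)k^2\Sigma$. Then $N\ge k$, since $Q(\mathbf 1)\le N^2$.

**Few columns have long lives.** Split $[1,N]$ into $k$ nonempty cells of at most $m$ points, and split $\mathbf 1=\sum_iu_i$ accordingly. Regard $u_i/\sqrt\Sigma$ as a vector $X_i$ in the seminorm $\sqrt Q$. Then $\|X_i\|\le1$, so $Q(\mathbf 1)\le k^2\Sigma$.

Let $\mathbf e$ be the unit vector along $\sum_iX_i$. The *defects* $\delta_i=1-\langle X_i,\mathbf e\rangle$ are nonnegative and sum to at most $c_0k$.

Combine the cells into $k_0$ blocks of $k/k_0$ cells. If $\mu$ columns spanned one block, (17) would give $\|X_i\|\le\frac12$ throughout it. Its defect would be at least $k/(2k_0)$, which is impossible. The set $H$ of columns spanning some block therefore has at most $k_0\mu$ elements.

**Covering these columns.** Take the rightmost uncovered cell $i$ that meets $H$. Choose the least $d\in\{1,2,4,\dots\}$ for which one of the following holds:

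1. $2d>i$. In this case let $P$ consist of cells $1,\dots,i$.
2. $2d\le i$, and the cells $I=(i-2d,i-d]$ have defect at most $d/2$. In this case let $P=(i-d,i]$.

If $d\ge2$, minimality shows that $P$ has defect greater than $d/4$. Hence the number $n_P$ of its cells is at most $2+8\delta(P)$. Repeating to the left covers $H$ by disjoint intervals with
$$\sum_Pn_P\le2k_0\mu+8c_0k. \tag{20}$$

**Their weights are small.** For $u\in[0,1]^N$ and $t<t'$, monotonicity of the columns gives
$$(Zu)_{t'}\ge(Zu)_t-1. \tag{21}$$
Let $u_P$ be the equilibrium potential of $P$, taken on $P$ in case 1 and on $I\cup P$ in case 2. In both cases $Q(u_P)\le4n_P^2\Sigma|u_P|$. In case 1, $|u_P|\le1$.

In case 2, put $U=\sum_{i'\in I}u_{i'}$. Then $|U|\le1$ and $Q(U)\ge d^2\Sigma/4\ge2$. Some point of $I$ has $ZU\ge Q(U)$, so (21) gives $ZU\ge Q(U)/2$ on $P$. Both $ZU$ and $Zu_P$ vanish before $I$. Thus $B(u_P,U)\ge|u_P|Q(U)/2$ and $B(U,u_P)\ge0$. Inequality (7) yields
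$$|u_P|^{1/2}\le8d\sqrt{\Sigma/Q(U)}\le16.$$

In either case, (21) gives $B(u_P,\mathbf 1)\ge-|u_P|$. A second use of (7) shows that
$$\nu^\top Zu_P=B(\mathbf 1,u_P)\le64kn_P\Sigma+256\le100kn_P\Sigma.$$
Let $r$ be the largest index with $\nu([r,N])\ge1/16$. For $t\le r$, monotonicity, (20) and (19) give
$$\sum_{s\in H,\ s<t}Z_{ts}\le16\sum_P\nu^\top Zu_P\le\tfrac12(k/k_0)^2\Sigma.$$

**The contradiction.** Put the diagonal and the columns in $H$ into $E$. Set $\alpha_s=0$ on $H$ and $\alpha_s=Z_{Ns}$ elsewhere. Then $[1,r]$ is $k_0$-local at scale $(k/k_0)^2\Sigma$.

The piece of $\mathbf 1$ on $[1,r]$ therefore has $Q\le k^2\Sigma/16$. The piece on $(r,N]$ has strength below $1/16$, so it obeys the same bound. Hence $Q(\mathbf 1)\le k^2\Sigma/4$, a contradiction. ∎

### D.3 The lower bound in Theorem 1(a)

Induction with Proposition 5 gives
$$\mathcal S(k^j,M)\le8\cdot4^{M/\mu}\big((1-c_0)k^2\big)^j.$$
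Take $j=\lfloor\log_kN\rfloor$ and split into at most $2N/k^j$ intervals of at most $k^j$ points. By (17) and Lemma 8(ii),
$$\log\frac{\mathcal S(N,M)}{N^2}\le C+\frac{2M}\mu-\frac{c_0\log N}{\log(C_0\mu)}.$$
Choose $\mu=\lceil C_2e^{2\ell}\rceil$ with $C_2\ge1$. Since $M\le e^\ell\log N$ and $\ell>\frac12$,
$$\frac{2M}\mu\le\frac{2\log N}{C_2\ell},\qquad\log(C_0\mu)\le\big(2\log(2C_0C_2)+2\big)\ell.$$
For a sufficiently large absolute $C_2$, the negative term is at least twice the positive term $2M/\mu$. Therefore $\mathcal S(N,M)\le CN^{2-c/\ell}$, and Lemma 6 completes the proof of Theorem 1. ∎
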